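\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Oh}{\widehat{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Solve}{Solve}

\title{Dispensing with Prior Similarity Information in Federated Learning via Audited Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity-aware federated methods find out how clients resemble one another before training starts. We determine what this information is worth for strongly convex objectives. We model it as an arbitrary family of quadratic constraints on the differences between clients' Hessians, which covers similarity graphs, pairwise dissimilarity bounds, clusters and mixtures. We give one algorithm that receives no such information and satisfies the following for every family at once: if the best algorithm that knows the family needs $N$ contacts with the $C$ clients, ours needs $N+C\sqrt N$, up to a factor $C^{o(1)}$ and logarithms. The term $C\sqrt N$ cannot be improved. Prior information therefore saves at most a factor of about $\sqrt C$, and no polynomial factor once $N\ge C^2$. The proof identifies $N$ with a sparse approximation quantity, through a lower bound against all randomized algorithms. For clients drawn from an unknown mixture of $K$ components, a polynomial-time version needs about $CK+K^{3/4}\sqrt{\delta/\mu}$ contacts, against the previous $C+C^{3/4}\sqrt{\delta/\mu}$.
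\end{abstract}

\section{Introduction}

A federated server trains a model on data that stay with its clients, and it pays for every exchange with them. If some clients resemble others, a few may be able to answer on behalf of many.

Formally, the server minimizes
\[
f(w)=\frac1C\sum_{i=1}^C f_i(w),\qquad w\in\R^D .
\]
In one \emph{contact} it sends a point $w$ to a client $i$ of its choice and receives $f_i(w)$ and $\nabla f_i(w)$. It also holds a reference loss $f_0$, which may come from its own data or be zero. Suppose that $f$ is $\mu$-strongly convex and that each $f_i-f_0$ has a $\delta$-Lipschitz gradient. The best known number of contacts is then of order $C+C^{3/4}\sqrt{\delta/\mu}$, up to logarithms \cite{khaled,lin}.

This bound describes the population by a single number. Buttaci and Calafiore \cite{source} propose to obtain a finer description in advance: each client uploads a principal component of its data, and the server turns these vectors into a similarity graph. The graph enters their rates only through the aggregation weights, and they point out that the upload is a privacy risk. It is thus unclear what such prior information can achieve, and whether it has to be collected at all.

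\paragraph{Contributions}
We answer two questions.
\begin{enumerate}[leftmargin=*]
\item \textit{How many contacts are needed when the similarity structure is known in advance?}
\item \textit{How many more are needed when it is not?}
\end{enumerate}
The first answer is our baseline (Section \ref{sec:baseline}). For every structure, the optimal number $N$ is determined by how well a weighted sum of $m$ clients can represent the whole population, as $m$ varies.

The second answer is our main result (Section \ref{sec:ours}). One algorithm, told nothing about the structure, uses about $N+C\sqrt N$ contacts. The extra term is necessary even for an algorithm that knows the graph up to a relabeling of its vertices. For graphs and mixtures we also give a polynomial-time version, with a bound in terms of the Laplacian spectrum.

\section{Related works}

Under second-order similarity, the optimal number of rounds is of order $\sqrt{\delta/\mu}$ \cite{arjevani,kovalev}. Khaled and Jin \cite{khaled} and Lin et al.\ \cite{lin} obtained the contact bound above. The latter also proved a nearly matching lower bound under average similarity. For convex $L$-smooth clients, Katyusha needs about $C+\sqrt{CL/\mu}$ gradients \cite{katyusha}. Recent work treats capped participation \cite{wang} and separate complexities for parts of an objective \cite{bylinkin}. These analyses describe heterogeneity by a few scalars.

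\paragraph{Neighborhoods, clusters and mixtures}
Variance reduction can exploit precomputed neighborhoods \cite{hofmann} or clusters \cite{clusters}. Clustered sampling can group clients by their past updates \cite{fraboni}, and mixtures are a standard model in personalized learning \cite{marfoq}. We know of no earlier method that is proved to compete with the optimal informed algorithm for an unknown structure.

\paragraph{Techniques}
Our algorithm combines weighted majority \cite{lw}, median boosting \cite{ny}, the accelerated proximal method of Monteiro and Svaiter \cite{ms}, and recursion in the style of Laplacian solvers \cite{st}. It updates its weights only when they fail, as private multiplicative weights does \cite{hr}. The polynomial-time version uses balanced sampling \cite{cube} and a determinant potential \cite{aps}. Our lower bounds use randomly rotated chains \cite{ws,carmon}. Spreading a hidden direction weakly over all components is related to the nonconvex construction in \cite{peng}. To handle an arbitrary structure and keep the average convex, we amplify the hiding with the maps $z\mapsto z\otimes\xi$, known as creation operators in free probability.

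\section{Our audit-based algorithmic framework}

Throughout, $C\ge4$, $\delta\ge\mu>0$, and $\Lambda\ge\max\{C,\delta/\mu\}$ is a known number on which our bounds depend only logarithmically.

\subsection{A model of prior similarity information}

For $x\ne y$, the \emph{pattern} $V(x,y)$ is the matrix whose $C$ rows are
\[
v_i=\frac{\nabla(f_i-f_0)(x)-\nabla(f_i-f_0)(y)}{\|x-y\|}.
\]

\begin{definition}[Prior]
A prior is any family $\cL$ of positive semidefinite $C\times C$ matrices $L$ with $L\one=0$ and $\|L\|\le(\Lambda/\delta)^2$. A matrix $V$ with $C$ rows and any number of columns is \emph{admissible} if its rows have norm at most $\delta$ and $\tr(V^\top LV)\le1$ for all $L\in\cL$.
\end{definition}

For the Laplacian of a graph with weights $A_{in}$, the constraint reads $\sum_{i<n}A_{in}\|v_i-v_n\|^2\le1$. Pairwise bounds $\|\nabla^2f_i-\nabla^2f_n\|\le d_{in}$ correspond to a family of one-edge Laplacians. Average similarity, clusters and mixtures correspond to multiples of projectors. Several kinds of information are combined by taking the union of their families.

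\begin{definition}[Sparse error]\label{def:e}
For a \emph{rule} $a\in\R^C$, let $\err(a,V)=\|V^\top(a-\one/C)\|$. Put $e_0=\delta$ and, for $m\ge1$,
\[
e_m=\sup_{V\text{ admissible}}\ \min\{\err(a,V):\ \one^\top a=1,\ a\text{ has at most }m\text{ nonzero entries}\}.
\]
Further, define
\[
\cM=\max_{0\le m<C}\,(m+1)\sqrt{e_m/\mu},\qquad k_\star=\min\{k\ge1: e_k\le\mu k^2\}.
\]
\end{definition}

Some row of an admissible matrix is within $\delta$ of the mean row, so $e_1\le\delta$. The sequence $e_m$ is nonincreasing and vanishes for $m\ge C$.

\subsection{Intuitive algorithm idea}

The server estimates differences of gradients from a few clients, using sparse rules that it has no reason to trust at first. It runs nested accelerated loops with these estimates. Inner loops run often and tolerate crude rules, while outer loops run rarely and use larger ones. Each loop ends with a test that must succeed if a short list of estimates was accurate.

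When a test fails, the server \emph{audits} that list by contacting everybody, and it lowers the weight of the rules that were wrong. Rules with $k$ clients are learned after about $k$ audits, which cost $Ck$ contacts. They leave about $\sqrt{e_k/\mu}\le\cM/k$ full gradients to compute. Balancing the two costs gives $C\sqrt{\cM}$.

\subsection{Formulation}

\paragraph{Learners}
A learner has a sparsity $m\le C$ and a tolerance $\zeta\ge\mu$. Its rules are all vectors with at most $m$ nonzero entries, each a multiple of $\Lambda^{-2}$ in $[-2\Lambda^2,2\Lambda^2]$. Every rule starts with weight $1$. A rule is \emph{wrong} on $V$ if $\err(a,V)>6\zeta$. The matrix $V$ is \emph{flagged} if the wrong rules carry at least a quarter of the total weight. An \emph{update} on a flagged $V$ halves their weights.

\paragraph{Estimates}
To estimate $\nabla f(x)-\nabla f(y)$, the server draws $J$ fresh rules independently, with probabilities proportional to their weights. It computes the $J$ vectors $V(x,y)^\top a$ with at most $2Jm$ contacts. Among them it selects the center $\widehat v$ of the smallest ball containing more than half of them. It returns
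\[
\Est(x,y)=\nabla f_0(x)-\nabla f_0(y)+\|x-y\|\,\widehat v,
\]
with $\Est(x,x)=0$. The estimate is \emph{accurate} if its error is at most $18\zeta\|x-y\|$.

\paragraph{Accelerated loop}
The loop with start $u$ and parameters $\alpha\le\alpha'$ sets $\tau=\frac12\sqrt{\alpha/\alpha'}$ and $y_0=u$. Step $t$ obtains a pair $(x_{t+1},g_{t+1})$ from $y_t$, in a way specified below. The other iterates are $z_1=x_1$ and, for $t\ge1$,
\begin{equation}\label{eq:loop}
y_t=\frac{x_t+\tau z_t}{1+\tau},\qquad z_{t+1}=(1-\tau)z_t+\tau x_{t+1}-\frac{\tau}{\alpha}g_{t+1}.
\end{equation}

\paragraph{Parameters}
Let
\[
H=\lceil\sqrt{\log_2C}\rceil,\qquad R=2^H,\qquad \eta=10^{-4}R^{-3},\qquad q=2+\lceil4R\ln(2R/\eta)\rceil .
\]
Then $R\ge4$ and $C\le R^H\le CR^2$. The algorithm runs in phases indexed by an integer $k$, and phase $k$ uses
\[
m_l=\min\{k,C,R^{H-l+1}\},\qquad \zeta_l=\mu k^2R^{2(l-1)},\qquad \alpha_l=18\zeta_l/\eta .
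\]
Each level $l=1,\dots,H$ has a new learner with parameters $(m_l,\zeta_l)$, whose estimates are written $\Est_l$. An accurate one has error at most $\eta\alpha_l\|x-y\|$. For target accuracy $\epsilon$, let $T_k=1+\lceil2\sqrt{\alpha_1/\mu}\,\ln(\alpha_1/(\mu\epsilon^2))\rceil$. We take $J=\lceil8\ln(10Q_k)\rceil$, where $Q_k$ is the largest number of estimates that the loop bounds of phase $k$ permit.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Its inputs are $f_0,\mu,\delta,\Lambda,\epsilon$. It receives no prior.

\smallskip\noindent\emph{Procedure $\Solve_l(u,g)$.}
\begin{enumerate}[nosep]
\item If $l=H+1$, return the solution of $g+\nabla f_0(x)-\nabla f_0(u)+\alpha_l(x-u)=0$.
\item Otherwise write $\widehat r(x)=g+\Est_l(x,u)+\alpha_l(x-u)$. Run $q$ steps of the loop with start $u$ and parameters $\alpha_l,\alpha_{l+1}$, using
\begin{gather*}
b_t=\widehat r(y_t),\qquad x_{t+1}=\Solve_{l+1}(y_t,b_t),\\
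g_{t+1}=b_t+\Est_l(x_{t+1},y_t)+\alpha_l(x_{t+1}-y_t).
\end{gather*}
\item If $\|\widehat r(x_q)\|\le\frac15\alpha_l\|x_q-u\|$, return $x_q$. Otherwise \textsc{fail}, listing this call's own estimates and the last estimate of each of its children that made one.
\end{enumerate}

\smallskip\noindent\emph{Main routine.} Start with $k=\lceil\sqrt{\delta/\mu}/C\rceil$.
\begin{enumerate}[nosep]
\item Run $T_k$ steps of the loop with start $0$ and parameters $\mu,\alpha_1$, and output $x_{T_k}$.
\item An \emph{attempt} at step $t$ computes $x=\Solve_1(y_t,\nabla f(y_t))$ and $g=\nabla f(x)$, with both gradients exact. If $\|g+\alpha_1(x-y_t)\|\le\frac14\alpha_1\|x-y_t\|$, accept $(x,g)$. Otherwise \textsc{fail}, listing the last estimate of $\Solve_1$.
\item On any \textsc{fail}, end the attempt and compute the pattern of every listed estimate by contacting all clients. If some pattern is flagged by the learner that produced its estimate, perform one such update. Then attempt the step again.
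\item After more than $128Hk\ln\Lambda$ failures, double $k$ and start a new phase.
\end{enumerate}
\smallskip\hrule\medskip

The choice of the first $k$ ensures $\alpha_{H+1}\ge4\delta$. The learners are controlled by the following lemma.

\begin{lemma}\label{lem:learn}
An estimate whose pattern is not flagged is accurate with probability at least $1-e^{-J/8}$. If $e_m\le\zeta$, a learner can be updated at most $128m\ln\Lambda$ times on admissible matrices, however they are chosen.
\end{lemma}

\section{Theoretical analysis}

We work under three assumptions. As in \cite{kovalev,lin}, individual losses need not be convex.

\begin{assumption}[Strong convexity]\label{a1}
The losses $f_0,\dots,f_C$ are continuously differentiable, and $f$ is $\mu$-strongly convex with minimizer $w_\star$.
\end{assumption}
\begin{assumption}[Reference loss]\label{a2}
Each $f_i-f_0$ has a $\delta$-Lipschitz gradient.
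\end{assumption}
\begin{assumption}[Similarity structure]\label{a3}
Every pattern $V(x,y)$ is admissible for the prior $\cL$.
\end{assumption}

For $0<\epsilon\le1/3$, an \emph{$\epsilon$-solution} is a point $w$ with $\|w-w_\star\|\le\epsilon\|w_\star\|$.

\begin{definition}[Informed complexity]
$N(\cL)$ is the least $N$ for which some randomized algorithm, knowing $\cL$ and making at most $N$ contacts, finds a $\frac13$-solution with probability at least $2/3$ on every instance satisfying Assumptions \ref{a1} to \ref{a3}, in every dimension.
\end{definition}

The notation $\Oh$ hides a factor $\exp(\mathcal O(\sqrt{\log C}\log\log C))=C^{o(1)}$ and a fixed power of $\log(\Lambda/\epsilon)$. All implied constants are absolute.

\subsection{Complexity of informed algorithms as our baseline}\label{sec:baseline}

\begin{theorem}[Complexity with a known prior]\label{th:informed}
For every prior $\cL$,
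\[
N(\cL)\ge C/3\qquad\text{and}\qquad N(\cL)=\Omega(\cM/\log\Lambda).
\]
Conversely, an algorithm that knows $\cL$ can find an $\epsilon$-solution with probability at least $9/10$ using $\Oh(C+\cM)$ contacts.
\end{theorem}

\subsection{Complexity of our algorithm}\label{sec:ours}

\begin{theorem}[Complexity without a prior]\label{th:blind}
Under Assumptions \ref{a1} and \ref{a2}, any output of Algorithm 1 is an $\epsilon$-solution. For every prior for which Assumption \ref{a3} holds, the algorithm stops with probability at least $9/10$ within
\[
\Oh(\cM+Ck_\star)
\]
contacts.
\end{theorem}

Combining the two theorems removes all reference to the form of the prior.

\begin{corollary}[Price of not knowing the prior]\label{cor:main}
For every prior $\cL$ and every instance satisfying Assumptions \ref{a1} to \ref{a3}, Algorithm 1 finds an $\epsilon$-solution with probability at least $9/10$ using
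\[
\Oh\Big(N(\cL)+C\sqrt{N(\cL)}\Big)
\]
contacts.
\end{corollary}

The second term dominates when $N(\cL)$ lies between $C$ and $C^2$. It is necessary throughout that range.

\begin{theorem}[Optimality of the price]\label{th:tight}
Let $k$ be even with $\sqrt C\le k\le C/2$. There are parameters $\delta/\mu$ and $\Lambda$, polynomial in $C$, and a weighted graph on the clients with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The Laplacian $L$ of any relabeling of the graph satisfies $N(\{L\})\le k^2C^{o(1)}$.
\item Any randomized algorithm that finds a $\frac13$-solution with probability $2/3$ on the instances of all the relabelings needs more than $Ck/32$ contacts.
\end{enumerate}
\end{theorem}

Our learners keep exponentially many weights. This can be avoided if one settles for a spectral bound.

\begin{theorem}[Polynomial-time version]\label{th:poly}
Let Assumptions \ref{a1} to \ref{a3} hold with $\cL=\{L\}$, where $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_C$. For $1\le j,m<C$, put
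\[
\sigma_j=\min\{\delta,(C\lambda_{j+1})^{-1/2}\},\qquad \bar e_m=\min_{1\le j\le m}\sigma_j\sqrt{2j/m},
\]
with $\bar e_0=\delta$ and $\bar e_m=0$ for $m\ge C$. A version of Algorithm 1 that knows nothing about $L$ satisfies Theorem \ref{th:blind} with $\cM$ and $k_\star$ computed from $\bar e_m$. Apart from gradients and proximal steps of $f_0$, it uses a polynomial number of standard linear algebra operations per contact.
\end{theorem}

\begin{corollary}[Unknown mixtures]\label{cor:mix}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $f_i=\sum_{c=1}^K\pi_{ic}F_c+\psi_i$, where $K<C$, $\sum_c\pi_{ic}=1$, and each $\psi_i$ has a $\mu$-Lipschitz gradient. Without knowing $K$, $\pi$ or the $F_c$, the algorithm of Theorem \ref{th:poly} finds an $\epsilon$-solution with probability at least $9/10$ using
\[
\Oh\big(CK+K^{3/4}\sqrt{\delta/\mu}\big)
\]
contacts.
\end{corollary}

\section{Discussion}

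\paragraph{When a similarity graph is worth collecting}
Since $N(\cL)\ge C/3$, Corollary \ref{cor:main} shows that a prior saves at most a factor $\Oh(\sqrt C)$. Theorem \ref{th:tight} with $k\approx\sqrt C$ attains this factor. Once $N(\cL)\ge C^2$, the saving is $\Oh(1)$. In the extremal example, the graph is useful because it identifies a few atypical clients. These cannot be recognized until training reaches the region where they differ from the rest.

\paragraph{Comparison with scalar similarity}
Corollary \ref{cor:mix} includes hidden clusters. It also includes label skew with $K$ classes when the clients share their class-conditional losses. Apart from the $C^{o(1)}$ overhead, the number of clients no longer multiplies $\sqrt{\delta/\mu}$. For fixed $K$ and $\delta/\mu=C^2$, the bound falls from $C^{7/4}$ in \cite{khaled,lin} to $C^{1+o(1)}$.

\paragraph{The role of local steps}
Suppose that a contact may contain any dimension-independent number of adaptive gradient evaluations at one client. The lower bound of Theorem \ref{th:informed} then still holds, with the maximum in $\cM$ restricted to $m\ge1$ (see Appendix \ref{app:lower}). Our bound on $k_\star$ uses only those terms. Corollary \ref{cor:main} therefore also holds against informed algorithms with local steps, after adding $\sqrt{\delta/\mu}$.

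\section{Limitations}

Our bounds match only up to $C^{o(1)}$ and logarithms, and we report no experiments. Corollary \ref{cor:main} concerns communication and may require exponential server computation. The polynomial-time version guarantees only the spectral bound. On unstructured populations the method of \cite{lin} can be faster, in which case the two can be interleaved.

The lower bounds use high dimension and nonconvex clients with a convex average. If every client is promised to be convex, our explicit upper bounds remain valid, but the informed complexity may be smaller than $N(\cL)$. Finally, our priors describe second-order similarity. They do not encode, for example, the location of the clients' minimizers.

\section{Conclusions and future research}

Any prior of the kind considered here can be replaced by learning during training, at an additive cost of about $C\sqrt N$ contacts. This cost is optimal in the worst case. It remains open whether the $C^{o(1)}$ factor can be removed, whether the same law holds for convex clients, and which priors admit an optimal polynomial-time learner.

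\appendix

\section{Proof of Theorem \ref{th:blind} and of the upper bound in Theorem \ref{th:informed}}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma \ref{lem:learn}]
Suppose that the pattern is not flagged. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$ more than half of the $J$ vectors lie within $6\zeta$ of the mean row. The selected ball then has radius at most $12\zeta$ and contains one of these vectors. Its center is thus within $18\zeta$ of the mean row.

Now suppose that updates are made on admissible $V_1,\dots,V_n$. Let $\varsigma=\delta\Lambda^{-3/2}$. The matrix $\varsigma I_C$ is admissible, since $\varsigma^2\tr L\le C/\Lambda\le1$. Each constraint is a sum over columns of a quadratic form, so the concatenation
\[
\big[\,V_1/\sqrt{2n},\ \dots,\ V_n/\sqrt{2n},\ \varsigma I_C/\sqrt2\,\big]
\]
is also admissible. Definition \ref{def:e} gives one $m$-sparse rule $a$ with
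\[
\frac1n\sum_{j=1}^n\err(a,V_j)^2+\varsigma^2\|a-\one/C\|^2\le2e_m^2 .
\]
Since $e_m\le\delta$, we have $\|a\|_\infty\le2\Lambda^2$. Since $e_m\le\zeta$, we have $\err(a,V_j)>5\zeta$ for at most $n/10$ indices. Rounding $a$ toward zero onto the grid changes each error by at most $m\Lambda^{-2}\delta\le\mu\le\zeta$. Some rule of the learner therefore ends with weight at least $2^{-n/10}$.

There are at most $(C(4\Lambda^4+1))^m\le\Lambda^{8m}$ rules, and each update multiplies the total weight by at most $7/8$. Hence $2^{-n/10}\le\Lambda^{8m}(7/8)^n$, which gives $n\le128m\ln\Lambda$.
\end{proof}

Next is the usual potential inequality for the accelerated proximal method, with gradient errors retained.

\begin{lemma}[Single step progress]\label{lem:step}
Let $F$ be $\alpha$-strongly convex with minimizer $x_\star$. Suppose that every step of loop \eqref{eq:loop} satisfies
\begin{equation}\label{eq:crit}
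\|g_{t+1}+\alpha'(x_{t+1}-y_t)\|\le\tfrac12\alpha'\|x_{t+1}-y_t\|.
\end{equation}
Put $\rho=\|u-x_\star\|$, $\Delta_t=\|g_t-\nabla F(x_t)\|$ and $s_t^2=\frac2\alpha(F(x_t)-F(x_\star))+\|z_t-x_\star\|^2$. For $t\ge1$, the points $x_t,y_t,z_t$ are within $s_t$ of $x_\star$, and
\begin{gather}
s_1^2\le\frac{\alpha'}{\alpha}\rho^2+\frac2\alpha\Delta_1s_1,\label{eq:first}\\
s_{t+1}^2+\frac{\|g_{t+1}\|^2}{2\alpha\alpha'}\le(1-\tau)s_t^2+\frac2\alpha\Delta_{t+1}(s_t+s_{t+1}).\label{eq:next}
\end{gather}
\end{lemma}

\begin{proof}
The distance bounds follow from strong convexity and the definition of $y_t$. Write $g=g_{t+1}$ and $d=x_{t+1}-y_t$. Squaring \eqref{eq:crit} gives $\langle g,d\rangle\le-\|g\|^2/(2\alpha')$. For $t=0$, strong convexity yields
\[
\tfrac\alpha2s_1^2\le\langle\nabla F(x_1),x_1-x_\star\rangle\le\langle g,d\rangle+\|g\|\rho+\Delta_1s_1\le\tfrac{\alpha'}2\rho^2+\Delta_1s_1 .
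\]

For $t\ge1$, let $p=x_{t+1}-(1-\tau)x_t-\tau x_\star$ and $\bar z=(1-\tau)z_t+\tau x_{t+1}$. Strong convexity of $F$ and convexity of the squared norm give
\begin{align*}
F(x_{t+1})-(1-\tau)F(x_t)-\tau F(x_\star)&\le\langle\nabla F(x_{t+1}),p\rangle-\tfrac{\tau\alpha}2\|x_{t+1}-x_\star\|^2,\\
\tfrac\alpha2\|z_{t+1}-x_\star\|^2-\tfrac{(1-\tau)\alpha}2\|z_t-x_\star\|^2&\le\tfrac{\tau\alpha}2\|x_{t+1}-x_\star\|^2-\tau\langle g,\bar z-x_\star\rangle+\tfrac{\tau^2}{2\alpha}\|g\|^2 .
\end{align*}
We have $p-\tau(\bar z-x_\star)=(1-\tau^2)d$ and $\|p\|\le s_t+s_{t+1}$. Adding the two inequalities gives
\[
\tfrac\alpha2\big(s_{t+1}^2-(1-\tau)s_t^2\big)\le(1-\tau^2)\langle g,d\rangle+\frac{\|g\|^2}{8\alpha'}+\Delta_{t+1}(s_t+s_{t+1}).
\]
As $\tau\le1/2$, the first two terms on the right sum to at most $-\|g\|^2/(4\alpha')$.
\end{proof}

\begin{lemma}[Failures have short explanations]\label{lem:fail}
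Every list produced by a \textsc{fail} contains an inaccurate estimate.
\end{lemma}

\begin{proof}
For a call $\Solve_l(u,g)$, let
\[
r(x)=g+\nabla f(x)-\nabla f(u)+\alpha_l(x-u).
\]
Call its output \emph{valid} if $\|r(x)\|\le\frac14\alpha_l\|x-u\|$. At level $H+1$ we have $\alpha_l\ge4\delta$, so $f_0+\frac{\alpha_l}2\|\cdot\|^2$ is strongly convex and the output exists. It is valid because $\|r(x)\|\le\delta\|x-u\|$. At any other level, a returned output is valid if the last estimate of the call is accurate, because $\frac15+\eta\le\frac14$. The main routine tests exactly the validity of the output of $\Solve_1$. This proves the claim for its failures.

Consider a call at level $l\le H$ whose children have all returned. Suppose that all estimates on its would-be list are accurate. We show that it passes its test.

Write $\alpha=\alpha_l$ and $\alpha'=R^2\alpha$, so that $\tau=1/(2R)$. The map $r$ is the gradient of an $\alpha$-strongly convex function $F$. The children's outputs are valid, so with $d=x_{t+1}-y_t$,
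\[
\|g_{t+1}+\alpha'd\|\le\big(\tfrac14\alpha'+(1+\eta)\alpha\big)\|d\|\le\tfrac12\alpha'\|d\| .
\]
Thus Lemma \ref{lem:step} applies, with $\Delta_{t+1}\le\eta\alpha(\|y_t-u\|+\|d\|)$. In particular, $\Delta_1\le\eta\alpha(\rho+s_1)$, and \eqref{eq:first} gives $s_1^2\le2R^2\rho^2$.

For $t\ge1$ we have $\Delta_{t+1}\le\eta\alpha(\rho+2s_t+s_{t+1})$. Using $(\rho+2s+s')(s+s')\le\rho^2+4s^2+3s'^2$ in \eqref{eq:next} gives
\begin{equation}\label{eq:rec}
(1-6\eta)s_{t+1}^2+\frac{\|g_{t+1}\|^2}{2R^2\alpha^2}\le(1-\tau+8\eta)s_t^2+2\eta\rho^2 .
\end{equation}
Since $28\eta\le\tau$, it follows that $s_{t+1}^2\le(1-\tau/2)s_t^2+3\eta\rho^2$. By the choice of $q$, for $t\ge q-1$,
\[
s_t^2\le\big(2R^2e^{-(t-1)/(4R)}+12\eta R\big)\rho^2\le13\eta R\rho^2\le(0.01\rho)^2 .
\]
Then \eqref{eq:rec} gives $\|g_q\|^2\le28\eta R^3\alpha^2\rho^2\le(0.053\alpha\rho)^2$. Also, $0.99\rho\le\|x_q-u\|\le1.01\rho$. Therefore
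\[
\|\widehat r(x_q)\|\le\|g_q\|+\Delta_q+\eta\alpha\|x_q-u\|\le0.06\alpha\rho\le\tfrac15\alpha\|x_q-u\|. \qedhere
\]
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{th:blind}]
\emph{Correctness.} Accepted steps satisfy \eqref{eq:crit} with $F=f$ and $\Delta_t=0$. Lemma \ref{lem:step} and the choice of $T_k$ give
\[
\|x_{T_k}-w_\star\|^2\le e^{-\tau(T_k-1)}\frac{\alpha_1}{\mu}\|w_\star\|^2\le\epsilon^2\|w_\star\|^2 .
\]

\emph{Cost of a phase.} An attempt makes at most $q^{l-1}$ calls at level $l$, each with at most $2q+1$ estimates. Since $q/R=\mathcal O(H)$,
\[
q^lm_l\le(q/R)^HR^{H+1}\le C\,R^3\,\mathcal O(H)^H=\Oh(C).
\]
The exact gradients cost $2C$ contacts, and an audit costs at most $2C(3q+1)$. For $k$ polynomial in $\Lambda$, a phase has $\Oh(k)$ attempts and $J=\mathcal O(\log(\Lambda/\epsilon))$. It therefore costs $\Oh(Ck)$ contacts, whatever its outcome.

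\emph{Success.} Let $\bar k=\max\{k_\star,\cM/C\}\le\Lambda$, and consider a phase with $k\ge\bar k$. We check that $e_{m_l}\le\zeta_l$ at every level. If $m_l=C$, then $e_{m_l}=0$. If $m_l=k$, then $e_k\le e_{k_\star}\le\mu k^2$. Otherwise $C/R^{l-1}\le m_l<C$, and
\[
e_{m_l}\le\mu\cM^2/m_l^2\le\mu k^2R^{2(l-1)}=\zeta_l .
\]

The rules of an estimate are drawn after its two points are fixed. By Lemma \ref{lem:learn} and a union bound, with probability at least $9/10$ every estimate of the phase with an unflagged pattern is accurate. Learners do not change during an attempt. On this event, Lemma \ref{lem:fail} therefore shows that each failure causes an update. By Lemma \ref{lem:learn} there are at most $128Hk\ln\Lambda$ updates, so the phase produces an output.

The first such $k$ is $\mathcal O(\bar k)$. Summing the costs of the phases up to it gives $\Oh(C\bar k)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:informed}]
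Run one phase with $k=\lceil\cM/C\rceil$ and $m_l=\min\{C,R^{H-l+1}\}$. As above, $e_{m_l}\le\zeta_l$. Before contacting anyone, update each learner on flagged admissible matrices until none remains. This terminates by Lemma \ref{lem:learn}. With probability at least $9/10$, all subsequent estimates are accurate, and no attempt fails. The cost is $\Oh(Ck)=\Oh(C+\cM)$.
\end{proof}

\section{Proof of the lower bounds and of Corollary \ref{cor:main}}\label{app:lower}

\subsection{Preliminary results}

Both lower bounds reduce to the following \emph{share game}. Fix a unit vector $\theta\in\R^{C+1}$. Each stage $t=1,\dots,T$ has a possibly random matrix $\Xi^t$ whose rows $\xi_1^t,\dots,\xi_C^t$, the \emph{shares}, have mean $\theta$. A player picks clients one at a time and sees their shares for the current stage. The stage is completed once the projection of $\theta$ onto the span of these shares has squared norm greater than $1/2$. All of $\Xi^t$ is then shown, and the next stage begins.

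\begin{lemma}[Reduction to the share game]\label{lem:chain}
There is an absolute constant $c_0$ with the following property. Let $T\ge2$ be even, $b=c_0\mu T^2\ln^2T$ and $N\ge1$. For any share game there is a random instance satisfying Assumption \ref{a1} such that:
\begin{enumerate}[label=(\alph*),nosep]
\item Assumptions \ref{a2} and \ref{a3} hold for every prior for which all the matrices $b\Xi^t$ are admissible;
\item if an algorithm with at most $N$ contacts finds a $\frac13$-solution with probability $P$, then some player with at most $N$ picks completes $T/2$ stages with probability at least $P-0.01$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\lceil c_1\ln T\rceil$, and put
\[
n=hT,\qquad \beta=10\mu(n+1)^2,\qquad \Gamma=2\sqrt{n+1},\qquad \gamma=c_2n^{-4}.
\]
The constant $c_2$ is chosen small in Step 3. We then choose $c_1$ so large that $3\Gamma2^{-h/2}\le\gamma/4$.

\emph{Step 1: construction.} For a large integer $d$, let $d_0=1$ and $d_j=(C+1)d_{j-1}+d$. For each $t\le T$ and $j\le h$, draw an independent uniformly random linear isometry $O_j^t:\R^{d_{j-1}}\otimes\R^{C+1}\to\R^{d_j}$. Define
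\[
B_j^t(\xi)z=O_j^t(z\otimes\xi),\qquad y_0^t=1,\qquad y_j^t=B_j^t(\theta)y_{j-1}^t .
\]
The map $B_j^t(\xi)$ is linear in $\xi$, and $\|B_j^t(\xi)z\|=\|\xi\|\|z\|$.

Let $p_0$ be the first coordinate vector of $\R^D$, where $D$ is large. Independently, draw uniformly random isometries $U_j^t:\R^{d_j}\to p_0^\perp$ with mutually orthogonal ranges. Together with $p_0$, the vectors $p_{(t-1)h+j}=U_j^ty_j^t$ form an orthonormal family $p_0,\dots,p_n$. Put
\[
A_tw=\big(\langle p_{(t-1)h},w\rangle,\ U_1^{t\top}w,\ \dots,\ U_h^{t\top}w\big),\qquad\text{so that}\quad\sum_tA_t^\top A_t\preceq2I .
\]
For $z=(z_0,\dots,z_h)$, define
\[
Q^t_\xi(z)=\frac12\sum_{j=1}^h\Big(\|z_j\|^2+\|z_{j-1}\|^2-2\langle z_j,B_j^t(\xi)z_{j-1}\rangle\Big).
\]
This function is affine in $\xi$, and its Hessian has norm at most $2+2\|\xi\|$. Its mean over the shares is the convex function $Q_\theta^t(z)=\frac12\sum_j\|z_j-B_j^t(\theta)z_{j-1}\|^2$.

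Fix two smooth radial functions $\chi$ and $\omega$ whose gradients and Hessians are bounded by absolute constants. The function $\chi$ takes values in $[0,1]$, equals $0$ for $\|z\|\le2$, and equals $1$ for $\|z\|\ge3$. The function $\omega$ is convex, vanishes for $\|z\|\le1$, and has $\nabla^2\omega\succeq I$ for $2\le\|z\|\le3$. Set
\begin{align*}
\Phi_i(w)&=\sum_{t=1}^T\Big[\chi(A_tw/\gamma)\,Q^t_{\xi_i^t}(A_tw)+c_3\gamma^2\omega(A_tw/\gamma)\Big],\\
f_0(w)&=\tfrac\mu2\|w\|^2-\mu(n+1)\langle p_0,w\rangle,\\
f_i(w)&=f_0(w)+\beta\Big[(1-\chi(w/\Gamma))\,\Phi_i(w)+c_4\Gamma^2\omega(w/\Gamma)\Big].
\end{align*}

Suppose that a function and its gradient vanish at $0$, and that its Hessian has norm at most $\kappa$. By the product rule, multiplying it by $\chi(\cdot/s)$ or $1-\chi(\cdot/s)$ leaves a Hessian of norm $\mathcal O(\kappa)$, for any $s>0$. If the function was convex, the product has a positive semidefinite Hessian outside the annulus $2s\le\|z\|\le3s$. On that annulus, the term in $\omega$ can compensate.

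Applying this observation at the scales $\gamma$ and $\Gamma$ shows that $f-f_0$ is convex for suitable constants $c_3,c_4$. Thus Assumption \ref{a1} holds. It also gives $\|\nabla^2(f_i-f_0)\|=\mathcal O(\beta\max_{i',t}\|\xi_{i'}^t\|)$, since this maximum is at least $1$.

\emph{Step 2: proof of (a).} We have $\beta=\mathcal O(\mu T^2\ln^2T)$. For large $c_0$, the last bound therefore gives Assumption \ref{a2}.

Let $a\perp\one$. The terms common to all clients cancel in $\sum_ia_if_i$, which leaves
\[
\sum_ia_if_i=\beta\,(1-\chi(\cdot/\Gamma))\,\Psi,\qquad \Psi(w)=\sum_t\psi_t(A_tw).
\]
Here $\psi_t$ vanishes near $0$, and its Hessian has norm $\mathcal O(\kappa_t)$ with $\kappa_t=\|\Xi^{t\top}a\|$. For a unit vector $u$, the bound $\sum_tA_t^\top A_t\preceq2I$ and Cauchy--Schwarz give, up to absolute constants,
\[
\|\nabla^2\Psi(w)u\|^2\lesssim\sum_t\kappa_t^2\|A_tu\|^2,\qquad
\|\nabla\Psi(w)\|^2+\frac{\Psi(w)^2}{\|w\|^2}\lesssim\sum_t\kappa_t^2\|A_tw\|^2 .
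\]
For $\|w\|\le3\Gamma$, the product rule now gives
\[
\Big\|\sum_ia_i\nabla^2f_i(w)u\Big\|^2\lesssim\beta^2\sum_t\nu_t\|\Xi^{t\top}a\|^2,\qquad \nu_t=\|A_tu\|^2+\frac{\|A_tw\|^2}{\Gamma^2}.
\]
For larger $w$ the left side is zero. The $\nu_t$ do not depend on $a$, and they sum to at most $20$.

Write $L\in\cL$ as a sum of matrices $aa^\top$ with $a\perp\one$, and add the resulting inequalities. The matrix $W$ with rows $\nabla^2(f_i-f_0)(w)u$ satisfies
\[
\tr(W^\top LW)\lesssim\beta^2\max_t\tr(\Xi^{t\top}L\Xi^t)\le\beta^2/b^2 .
\]
For large $c_0$, it follows that $W$ is admissible. Each pattern is an average of such matrices along a segment, and the constraints are convex. This proves (a).

\emph{Step 3: the minimizer.} Let $\bar f=f_0+\beta\sum_tQ_\theta^t(A_t\cdot)$. At $w=\sum_jx_jp_j$, its gradient is
\[
\mu w-\mu(n+1)p_0+\beta\sum_{j=1}^n(x_j-x_{j-1})(p_j-p_{j-1}).
\]
Its minimizer $\bar w$ therefore lies in the span of the $p_j$, with
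\[
\sum_{j=0}^nx_j=n+1,\qquad \beta(x_{j-1}-x_j)=\mu\sum_{i\ge j}x_i\quad(1\le j\le n).
\]
By backward induction, all $x_j$ have the sign of $x_n$, so they are positive. Their range is at most $n\mu(n+1)/\beta\le0.1$. Hence they all lie in $[0.9,1.1]$.

On the ball $\|w\|\le\Gamma$ we have $|f-\bar f|=\mathcal O(\beta T\gamma\Gamma)$. For small $c_2$ this is at most $10^{-5}\mu$, and $\gamma\le0.01$. Then $f>f(\bar w)$ on the sphere of radius $0.01$ around $\bar w$. By convexity, $\|w_\star-\bar w\|\le0.01$, and so $\|w_\star\|\le1.11\sqrt{n+1}$.

A point with $\|w\|>3\Gamma$ is thus not a $\frac13$-solution. Neither is a point with $\|A_tw\|<\gamma$ for all $t>T/2$. Such a point has $|\langle p_j,w\rangle|<\gamma$ for $j>n/2$, so
\[
\|w-w_\star\|\ge0.89\sqrt{n/2}-0.01\ge0.5\sqrt{n+1}.
\]

\emph{Step 4: proof of (b).} The player draws the isometries and simulates the algorithm. When the algorithm contacts client $i$ during stage $t$, she picks $i$. She answers from $f_i$ with all terms of stages after $t$ deleted. The answer is the true one if $\|w\|>3\Gamma$, or if
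\begin{equation}\label{eq:hide}
\|A_{t'}w\|<\gamma\quad\text{for all }t'>t .
\end{equation}
We show that, with probability at least $0.99$, \eqref{eq:hide} holds for every query or output of norm at most $3\Gamma$ chosen during any stage $t\le T/2$.

Condition on the shares and on the algorithm's random seed. Just before such a point $w$ is chosen, let $\mathcal W$ be the span of the shares picked in the current stage. Let $\mathcal F$ consist of the past picks, all isometries of earlier stages, the maps $U_j^t$, and the restrictions of the $O_j^t$ to $\R^{d_{j-1}}\otimes\mathcal W$. These data determine all past answers, and hence $w$. Each newly revealed restriction is to a subspace determined by earlier data. By rotational invariance, given $\mathcal F$, the $O_j^t$ remain independent and uniform subject to their revealed restrictions. Likewise, the later maps $U_j^{t'}$ are jointly uniform in the orthogonal complement of $p_0$ and the revealed ranges.

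The projection of $w$ onto the ranges of the later maps therefore has norm at most $\gamma/4$, with probability tending to one as $D\to\infty$. It remains to bound $\langle p_{th},w\rangle=\langle y_h^t,z\rangle$, where $z=U_h^{t\top}w$.

Drop the index $t$, and write $\theta=\theta'+\theta''$ with $\theta'\in\mathcal W$ and $\theta''\perp\mathcal W$. The stage is incomplete, so $\|\theta'\|^2\le1/2$. Telescoping gives
\[
y_h=B_h(\theta')\cdots B_1(\theta')y_0+\sum_{j=1}^hB_h(\theta')\cdots B_{j+1}(\theta')\,O_j(y_{j-1}\otimes\theta'').
\]
The first term contributes at most $3\Gamma2^{-h/2}\le\gamma/4$ to $|\langle y_h,z\rangle|$.

For term $j$, condition also on $O_1,\dots,O_{j-1}$. The vector $O_j(y_{j-1}\otimes\theta'')$ is then uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d$. It is paired with $B_{j+1}(\theta')^\top\cdots B_h(\theta')^\top z$, which is determined by $\mathcal F$ and has norm at most $3\Gamma$. The pairing has second moment at most $9\Gamma^2/d$. So the $h$ terms contribute at most $\gamma/4$ in total, with probability tending to one as $d\to\infty$.

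Choosing $d$ and then $D$ large, a union bound over $N+1$ points proves the claim. On this event, if the player does not complete $T/2$ stages, the simulation agrees with the true run. By Step 3, its output is then not a $\frac13$-solution.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:informed}]
First take $D=1$ and $f_0=\frac\mu2w^2$. Let $f_i=f_0$ for all clients except a uniformly random one, whose loss is $f_0\pm w$ with a random sign. All patterns vanish. With $N$ contacts, the special client is found with probability at most $N/C$, and otherwise the sign must be guessed. Thus $\frac12+\frac N{2C}\ge\frac23$, so $N(\cL)\ge C/3$.

Now fix $1\le m<C$ with $e_m>0$. Choose an admissible $V$ for which the minimum in Definition \ref{def:e} is some $e\ge e_m/2$. Let $\bar v$ be its mean row. Embed the vectors $v_i-\bar v$ isometrically in $\theta^\perp$, and use at every stage the shares
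\[
\xi_i=\theta+(v_i-\bar v)/e .
\]
The matrix $\frac e3\Xi$ is admissible, because $L\one=0$ and its rows have norm at most $(e+2\delta)/3\le\delta$.

Consider a linear combination of at most $m$ shares whose coefficients sum to $s$. Its component along $\theta$ is $s$. By the choice of $V$, its orthogonal component has norm at least $|s|$. The projection of $\theta$ onto the span of any $m$ shares thus has squared norm at most $1/2$. Each stage consequently needs $m+1$ distinct clients. For $m=0$, the same conclusions hold with $\xi_i=\theta$ and $e=\delta$.

Let $T\ge2$ be the largest even integer with $c_0\mu T^2\ln^2T\le e/3$. If there is none, then $e_m=\mathcal O(\mu)$, and $(m+1)\sqrt{e_m/\mu}=\mathcal O(C)$ is covered by the first bound. Otherwise Lemma \ref{lem:chain} gives
\[
N(\cL)\ge(m+1)T/2=\Omega\big((m+1)\sqrt{e_m/\mu}\,/\log\Lambda\big).
\]
Maximizing over $m$ concludes the proof.
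\end{proof}

If local steps are allowed, apply the lemma to the sequence of gradient evaluations. At most one contact carries over from one stage into the next, so each stage still needs $m$ new contacts. This proves the claim made in the discussion.

\begin{proof}[Proof of Corollary \ref{cor:main}]
For $k=\lceil\sqrt{\cM}\rceil$ we have $e_k\le\mu\cM^2/k^2\le\mu k^2$. Hence $k_\star\le2\sqrt{\cM}$. Substitute this and $\cM=\mathcal O(N(\cL)\log\Lambda)$ into Theorem \ref{th:blind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tight}]
Take $T=k$, $b=c_0\mu k^2\ln^2k$, $\delta=Cb$ and $\Lambda=\sqrt C\,\delta/\mu$. The graph is a star with center $o$. A set $S$ of $k$ leaves has edge weight $\delta^{-2}$, and the other leaves have edge weight $\mu^{-2}$. Its Laplacian has norm at most $C/\mu^2=(\Lambda/\delta)^2$.

(i) For an admissible $V$, write $\bar v=v_o+\frac1C\sum_i(v_i-v_o)$. The leaves outside $S$ contribute a vector of norm at most $\mu$, so $e_m\le\mu$ for $m>k$. For $2\le m\le k$, estimate the contribution of $S$ from $o$ and $m-1$ independent uniform samples of $S$. Since $\sum_{i\in S}\|v_i-v_o\|^2\le\delta^2$, the mean squared error is at most $kb^2/(m-1)$. For $m=1$, the contribution of $S$ has norm at most $b\sqrt k$. Thus
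\[
e_m\le\mu+b\sqrt{2k/m}\qquad(1\le m\le k).
\]
With $e_0=Cb$ and $k\ge\sqrt C$, this gives $\cM=\mathcal O(k^2\log k)$. The upper bound of Theorem \ref{th:informed} proves (i).

(ii) Draw independent uniform clients $i_1,\dots,i_k$. At stage $t$, give client $i_t$ the share $C\theta$ and everybody else the share $0$. Each $b\Xi^t$ is admissible for any relabeling in which $S$ contains all the $i_t$.

Until she picks $i_t$, the player sees only zeros in stage $t$. She therefore completes that stage within $C/8$ picks with probability at most $1/8$. Among the first $k/2$ stages, the expected number of such short stages is at most $k/16$. Completing these stages with at most $Ck/32$ picks requires at least $k/4$ short ones. By Markov's inequality, this has probability at most $1/4$. Lemma \ref{lem:chain} then bounds the algorithm's success probability by $0.26$.
\end{proof}

\section{Proof of Theorem \ref{th:poly} and Corollary \ref{cor:mix}}

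\subsection{Preliminary results}

We use a simple form of balanced sampling \cite{cube}.

\begin{lemma}\label{lem:cube}
Let $\Pi$ be an orthogonal projector on $\R^C$ of rank $r$ with $\Pi\one=\one$, and let $p\ge1$ be an integer. One can sample in polynomial time a rule $a$ with at most $pr$ nonzero entries such that, for every $V$,
\[
\E\,\err(a,V)^2\le\frac{\|(I-\Pi)V\|_F^2}{Cp}.
\]
\end{lemma}

\begin{proof}
Start from $a=\one/C$. While its support has more than $r$ elements, choose a nonzero $u\in\ker\Pi$ supported there. The entries of $u$ sum to zero, so the line $a+\R u$ meets the probability simplex in a segment with $a$ in its interior. Move to one of the two endpoints, with probabilities that preserve the mean. Each move shrinks the support.

At the end, $\E a=\Pi a=\one/C$. Let $\widetilde v_i$ be the rows of $(I-\Pi)V$. The error vector is $\sum_ia_i\widetilde v_i$. It has mean zero and, by convexity, second moment at most $\frac1C\sum_i\|\widetilde v_i\|^2$. Average $p$ independent copies.
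\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{th:poly}]
We replace the learner with parameters $(m,\zeta)$. For $m=C$, use the exact mean. Otherwise keep an integer $j$, initially $1$, and a $C\times C$ matrix $\Sigma$, initially $0$. Draw rules by Lemma \ref{lem:cube} with $p=\lceil m/j\rceil$. The projector $\Pi$ is onto the span of $\one$ and the eigenvectors of $\Sigma$ with eigenvalue at least $1$.

For a pattern $V$, put $X=V/(\zeta\sqrt{Cp})$. Flag $V$ if
\[
\tr\big(X^\top(I+\Sigma)^{-1}X\big)\ge2 .
\]
An update adds $XX^\top$ to $\Sigma$. Whenever $\ln\det(I+\Sigma)$ exceeds $c_5j\ln\Lambda$, double $j$ and reset $\Sigma$ to zero. Abandon the phase if $j\ge2m$.

The rank of $\Pi$ is at most $1+\log_2\det(I+\Sigma)$, so the rules have $\mathcal O(m\log\Lambda)$ nonzero entries. Since $I-\Pi\preceq2(I+\Sigma)^{-1}$, an unflagged pattern has $\E\err^2\le4\zeta^2$. A sampled rule is then wrong with probability at most $1/9$, and the first claim of Lemma \ref{lem:learn} holds as before. Each update at least triples the determinant, so there are $\mathcal O(m\log\Lambda)$ updates in total.

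It remains to show that this learner does not abandon the phase when $\bar e_m\le\zeta$. Let $j_0$ attain the minimum defining $\bar e_m$, and let $j$ be the power of two in $[j_0,2j_0)$. With the convention $\sigma_j=0$ for $j\ge C$, we have $\sigma_j^2\le p\zeta^2$. Let $P$ project onto the first $\min\{j,C\}$ eigenvectors of $L$. Every admissible $V$ satisfies $\|(I-P)V\|_F^2\le C\sigma_j^2$. Hence $\|(I-P)X\|_F^2\le1$, and also $\|X\|_F\le\Lambda$.

After $n$ updates at this value of $j$, Hadamard's inequality in the eigenbasis of $L$ gives
\[
n\ln3\le\ln\det(I+\Sigma)\le j\ln(1+n\Lambda^2)+n .
\]
Since $\ln3>1$ and $j\le2\Lambda$, both $n$ and the log-determinant are $\mathcal O(j\log\Lambda)$. For large $c_5$, this $j$ is never doubled.

The proof of Theorem \ref{th:blind} now applies with $\bar e_m$ in place of $e_m$, after enlarging the constant $128$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
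Let $P$ project onto the column space of $\pi$, which contains $\one$ and has dimension at most $K$. Every pattern satisfies $\|(I-P)V\|_F^2\le C\mu^2$. Assumption \ref{a3} therefore holds with $L=(I-P)/(C\mu^2)$. We obtain $\bar e_m\le\delta\sqrt{2/m}$ for $m\ge1$, and $\bar e_m\le\sqrt2\,\mu$ for $m\ge K$. Thus $k_\star\le K+1$ and $\cM=\mathcal O(C+K^{3/4}\sqrt{\delta/\mu})$. Theorem \ref{th:poly} gives the result.
\end{proof}

\end{document}
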